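# Quantized Singular Values in the Entropy-Regularized Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-volume entropy of the Deep Linear Network (DLN) has been proposed as an explicit regularizer. For a Schatten-$p$ energy with $p>1$, it is known to make all singular values of an equilibrium equal. We ask how many distinct singular values there are when $p<1$, the range that favors low rank. At depth $N\ge3$ we show that there is only one, in every width, down to the sharp threshold $p=\frac23(1+\frac1N)$. For every $p>2/N$, their number is bounded independently of the width. Our main result counts them at infinite depth. As the width tends to infinity and then $p\to0$, a global minimizer has $(1+o(1))\big(\log(1/p)/(2\pi p)\big)^2$ distinct singular values, and their logarithms follow a triangular law. Every local minimizer has the same number up to a constant factor. The proof rests on an exact count of the complex zeros of the force acting on a singular value.

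# Chapter 1. Introduction

## 1.1 Background

Many parameter values of an overparameterized network represent the same function. Measuring how many gives an entropy on the space of functions, and one would like to know which functions this entropy favors. In linear networks the entropy has a closed form, so the question can be studied exactly.

### 1.1.1 The Free Energy of the Deep Linear Network

The DLN of depth $N$ and width $d\ge2$ factors a $d\times d$ matrix as $X=W_N\cdots W_1$ [Arora et al., 2018]. Let $\mathfrak M_d$ be the set of invertible matrices, and let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $X\in\mathfrak M_d$. Up to additive constants, the log-volume of the balanced factorizations of $X$ [Menon and Yu, 2025] and its infinite depth limit are

$$S_N(X)=\frac12\sum_{i<j}\log\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}},\qquad S_\infty(X)=\frac12\sum_{i<j}\log\frac{\sigma_i^2-\sigma_j^2}{\log\sigma_i^2-\log\sigma_j^2}.$$

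We study the equilibria, that is, the critical points on $\mathfrak M_d$, of

$$F_\beta(X)=E_p(X)-\frac1\beta S_N(X),\qquad E_p(X)=\frac1p\sum_i\sigma_i^p. \tag{1.1}$$

Chen [2025, Theorem 4.3.7] showed that for $N=\infty$ and $p>1$ every equilibrium is *isotropic*: its singular values coincide. Chen, Kotwal and Menon [2025] extended this to finite depth and convex spectral energies. The penalties that promote low rank, however, are concave. For example, weight decay $\frac12\sum_k\|W_k\|_F^2$ equals $E_{2/N}(X)$ on balanced factorizations, so large depth points to small $p$.

Call the distinct singular values of $X$ its *levels*, and let $k(X)$ be their number. We ask:

*How many levels does an equilibrium have once isotropy fails?*

The Vandermonde determinants in $S_N$ suggest $d$ levels filling out a density, as in random matrix theory. In fact the spectrum is quantized. The paper proceeds as follows.

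1. We find the sharp threshold for isotropy (Theorem 2.2.2) and bound $k(X)$ independently of the width (Theorem 2.2.3).

2. At infinite depth and width, we show that a stable state with $K$ levels has a force function with exactly $2K+1$ zeros in a complex strip (Theorem 3.2.2). This yields an equation for the density of levels (Lemma 3.3.1).

3. We solve that equation as $p\to0$. Wide global minimizers satisfy
$$k(X)\sim\left(\frac{\log(1/p)}{2\pi p}\right)^2,$$
and their effective rank is of order $pd$ (Theorem 4.3.1).

The idea that analyticity forces an optimal measure to be discrete goes back at least to Smith [1971] for channel capacity. Fellner and Raoul [2010] use it for interaction energies, and Theorem 2.2.3 is an instance of it. Counting the atoms is harder. Carrillo et al. [2017] give upper bounds for mildly repulsive potentials, and Dytso et al. [2020] bound the count for the Gaussian channel by counting zeros. Abbott and Machta [2019] predicted a $4/3$-power law for channel problems, and recent preprints obtain support asymptotics for the Gaussian and Poisson channels [arXiv:2612.10235, arXiv:2612.15358]. Those results do not cover (1.1). Our kernel has poles, and the quadratic law comes from balancing them against zeros.

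# Chapter 2. Equilibria of the Free Energy

## 2.1 Preliminaries

Put $x_i=\log\sigma_i$ and read $1/\infty$ as $0$. Then $\partial_{x_i}S_N=\sum_{j\ne i}h_N(x_i-x_j)$, where

$$h_N(u)=\frac1N\,\frac{\sum_{k=0}^{N-1}k\tau^k}{\sum_{k=0}^{N-1}\tau^k}\quad(\tau=e^{2u/N}),\qquad h_\infty(u)=\frac12\Big(1+\coth u-\frac1u\Big). \tag{2.1}$$

Each $h_N$ is holomorphic for $|\operatorname{Im}u|<\pi$. On $\mathbb R$ it is increasing with values in $(0,1)$.

Scaling $X$ multiplies $E_p$ by a constant and adds a constant to $S_N$. All our conclusions are scale invariant, so we take $\beta=d$. An equilibrium then satisfies

$$e^{px_i}=\frac1d\sum_{j\ne i}h_N(x_i-x_j). \tag{2.2}$$

Let $\Lambda=x_1-x_d$. Dividing the first equation by the last and using monotonicity gives

$$p\Lambda\le\lambda_N(\Lambda),\qquad \lambda_N(u):=\log\frac{h_N(u)}{h_N(-u)}. \tag{2.3}$$

The function $\lambda_N$ is odd, and (2.1) gives

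$$\lambda_N'(0)=p_N:=\frac23\Big(1+\frac1N\Big),\qquad \lim_{u\to\infty}\frac{\lambda_N(u)}u=\frac2N. \tag{2.4}$$

## 2.2 Isotropy and Quantization

**Lemma 2.2.1.** If $3\le N\le\infty$ and $u>0$, then $\lambda_N(u)<p_Nu$.

*Proof.* For $N=\infty$ the claim is $\coth u-1/u<\tanh(u/3)$. With $t=2u/3$, this rearranges to the classical Huygens inequality $3t<2\sinh t+\tanh t$. That inequality follows by differentiating and applying AM-GM.

For finite $N$, let $m=(N+1)/3$. Multiplying $e^{p_Nu}h_N(-u)-h_N(u)$ by $N(1-\tau)^2\sum_k\tau^k$ gives

$$-\tau+(N-1)\tau^m-N\tau^{m+1}+N\tau^N-(N-1)\tau^{N+1}+\tau^{N+m}.$$

Since $\lambda_N(u)-p_Nu=O(u^3)$, this vanishes to order at least five at $\tau=1$. A sum of six distinct powers has at most five positive zeros, counted with multiplicity. So it has no other zero, and it is positive for $\tau>1$. □

**Theorem 2.2.2** (Threshold for Isotropy)**.** Let $3\le N\le\infty$. If $p\ge p_N$, every equilibrium in every width is isotropic. If $2/N<p<p_N$, there is a non-isotropic equilibrium in width two.

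*Proof.* For $p\ge p_N$, (2.3) and Lemma 2.2.1 force $\Lambda=0$. For $2/N<p<p_N$, (2.4) gives $u>0$ with $\lambda_N(u)=pu$. Then $e^{px_1}=h_N(u)/2$ and $x_2=x_1-u$ solve (2.2). □

**Theorem 2.2.3** (Quantization)**.** Let $2\le N\le\infty$ and $p>2/N$. There is a constant $C(N,p)$ such that $k(X)\le C(N,p)$ for every equilibrium, every $d$ and every $\beta$.

*Proof.* By (2.2), $\frac12h_N(0)\le e^{px_1}\le1$. By (2.3) and (2.4), $\Lambda$ is bounded. So all $x_i$ lie in a compact interval depending only on $N$ and $p$. With $\mu_d=\frac1d\sum_i\delta_{x_i}$, they are zeros of

$$\Phi_d(z)=e^{pz}-\int h_N(z-t)\,d\mu_d(t)+\frac{h_N(0)}d. \tag{2.5}$$

Suppose $k(X)\to\infty$ along a sequence of equilibria. A subsequence of $\Phi_d$ converges locally uniformly on $|\operatorname{Im}z|<\pi$. By Hurwitz's theorem the limit vanishes identically. But the limit is at least $e^{px}-1$ on $\mathbb R$, a contradiction. □

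**Remark 2.2.4.** *For $6\le N<\infty$ and $p\le2/N$, which includes weight decay, $F_\beta$ has no local minimizer of full rank. So for $N\ge6$, Theorem 2.2.3 covers all local minimizers on $\mathfrak M_d$.*

To see this, let $T=\sum_{k<N}\tau^k$. Then

$$(1-\tau^N)^2(T'/T)'=T^2-N(N-1)\tau^{N-2}-N\tau^{2N-2}.$$

This polynomial has three sign changes and a double zero at $1$. It is positive on both sides of $1$, since $(T'/T)'(1)=(N-1)(N-5)/12$, and it is negative for large $\tau$. Descartes' rule therefore gives $(T'/T)'>0$ on $(0,1]$, which says that $h_N'>\frac2Nh_N$ on $(-\infty,0]$. Hence $\partial_{x_d}^2F_\beta=\frac1d\sum_{j<d}(ph_N-h_N')(x_d-x_j)<0$ at every equilibrium.

# Chapter 3. Stable Measures

## 3.1 Background

From now on $N=\infty$ and $h=h_\infty$. We have $h(0)=\frac12$, $\int h'=1$ and $h'(u)=\frac12(u^{-2}-\sinh^{-2}u)$. The inequality $\sinh^2u\ge u^2+u^4/3$ and integration give

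$$\frac1{2(u^2+3)}\le h'(u)\le\frac1{2u^2},\qquad h(u)\ge\frac1{2\sqrt{u^2+3}},\qquad h(-|u|)\le\frac C{1+|u|}. \tag{3.1}$$

The next definition describes the infinite width limits of local and global minimizers, as we verify in Section 4.3.

**Definition 3.1.1** (Stable Measures and Ground States)**.** For a compactly supported probability measure $\mu$ on $\mathbb R$, let

$$\Phi(z)=e^{pz}-\int h(z-t)\,d\mu(t).$$

We call $\mu$ **stable** if $\Phi=0$ and $\Phi'\ge0$ on its support. It is a **ground state** if, in addition, a primitive of $\Phi$ attains its minimum over $\mathbb R$ at every point of the support.

Since $\Phi\not\equiv0$ is analytic, a stable measure consists of finitely many atoms $a_1<\dots<a_K$. We write

$$I=[a_1,a_K],\qquad L=a_K-a_1,\qquad n(x)=pe^{px},\qquad \ell=\log(1/p).$$

Below, $\mu$ is stable and $p$ is smaller than an absolute constant. The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $p\to0$.

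**Lemma 3.1.2** (A Priori Estimates)**.**

1. $\mu([x,x+1])\le Cn(x)$ for all $x$.
2. For every atom $a$ and $R\ge2$, $\int_{|t-a|>R}(t-a)^{-2}d\mu(t)\le Cn(a)/\log R$.
3. For atoms $a<a'$, $\mu([a-C,a'+C])\ge\frac12\int_a^{a'}n$. Consecutive atoms are at distance at most $C$.
4. $\frac12\le e^{pa_K}\le1$ and $L=(1+o(1))\,\ell/p$.

*Proof.* For an atom $a$, put $v(t)=((t-a)^2+3)^{-1/2}$. Stability and (3.1) give

$$\int v\,d\mu\le2e^{pa},\qquad\int v^2d\mu\le2n(a). \tag{3.2}$$

The second bound proves part 1.

For part 2, let $T=\frac12\log R$. By part 1, the range $R<|t-a|\le T/p$ contributes at most $Ce^Tn(a)/R$. On the remaining range $(t-a)^{-2}\le2pv/T$, so it contributes at most $4n(a)/T$.

For part 3, $\Phi(a)=\Phi(a')$ gives $\int_a^{a'}n=\int_a^{a'}h'*\mu$. The atoms in $[a-R,a'+R]$ contribute at most their mass to the right side. For every other atom $t$, the function $e^{-px}(x-t)^{-2}$ is convex on $[a,a']$. By part 2 at the two endpoints, these atoms contribute at most $Cn(x)/\log R$ to $h'*\mu(x)$. A large absolute $R$ now gives the first claim. For consecutive atoms, that claim and part 1 give $1-e^{-p(a'-a)}\le Cp$, so $a'-a\le C$.

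For part 4, the bounds on $e^{pa_K}$ follow from $\Phi(a_K)=0$. From $\Phi(a_1)=0$, (3.1) and part 1,

$$\frac1{2\sqrt{L^2+3}}\le e^{pa_1}\le Cp\log(L+2).$$

The first inequality gives $pL\le(1+o(1))\ell$. The second then gives $pL\ge(1-o(1))\ell$. □

## 3.2 Zeros in a Strip

Let $b=3\pi/2$ and $\Omega=\{|\operatorname{Im}z|<b\}$. The poles of $\Phi$ in $\overline\Omega$ are the $2K$ simple poles $a_j\pm i\pi$. We first control $\Phi$ on the boundary.

**Lemma 3.2.1** (Boundary Values)**.** For all real $x$, the distance from $\Phi(x+ib)$ to $[0,\infty)$ is at least $cn(x)$. Take $\arg\Phi(x+ib)$ in $(0,2\pi)$ and put $\theta(x)=\frac1\pi\arg\Phi(x+ib)$. Then

$$c\le\theta\le1-c\ \text{ on }I,\qquad|\log\Phi(x+ib)|\le C(\ell+\operatorname{dist}(x,I))\ \text{ on }\mathbb R. \tag{3.3}$$

*Proof.* Let $P(x)=\int((x-t)^2+b^2)^{-1}d\mu(t)$. Since $\coth(u+ib)=\tanh u$,

$$\operatorname{Im}\Phi(x+ib)=e^{px}\sin pb-\frac b2P(x),\qquad \operatorname{Re}\Phi(x+ib)\le e^{px}-\frac12\int\frac{(t-x)\,d\mu(t)}{(x-t)^2+b^2}. \tag{3.4}$$

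We claim that for some absolute $\eta\in(0,1)$,

$$P(x)\le(2-\eta/2)\,n(x)\qquad\text{for }x\ge a_1-2/p. \tag{3.5}$$

**At an atom.** Fix an absolute $R$ so that the integral in Lemma 3.1.2(2) is at most $n(a)$, and let $\eta=13/(R^2+16)$. By (3.2),

$$\int\frac{d\mu(t)}{(t-a)^2+16}\le(1-\eta)\int v^2d\mu+\eta\int_{|t-a|>R}v^2d\mu\le(2-\eta)n(a).$$

**To the right of $a_1$.** Define $\chi(u)=(u^2+b^2)^{-1}$ for $u\ge b$, and $\chi(u)=e^{1-u/b}/(2b^2)$ for $0\le u\le b$. This replaces the concave part of $-\log(u^2+b^2)$ by its tangent at $b$. So $\chi$ is log-convex, and because $2b^2/e>16$,

$$(u^2+b^2)^{-1}\le\chi(u)\le(u^2+16)^{-1}.$$

The function $e^{-px}\int\chi(|x-t|)\,d\mu(t)$ is convex between consecutive atoms. Hence $P\le(2-\eta)n$ on $I$. The bound persists beyond $a_K$, where $P/n$ decreases.

**To the left of $a_1$.** Let $x=a_1-s$ with $0\le s\le2/p$. By (3.2) and Lemma 3.1.2(2), there is an absolute $s_0$ such that $P(x)\le e^{-2}n(a_1)\le n(x)$ when $s\ge s_0$. When $s\le s_0$, we have $P(x)\le P(a_1)\le(2-\eta)e^{ps_0}n(x)$. This proves (3.5).

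Wherever $P\le(2-\eta/2)n$, (3.4) gives $\operatorname{Im}\Phi(x+ib)\ge cn(x)$. At any other point, $x<a_1-2/p$ and $P>\frac32n$, so $\operatorname{Re}\Phi(x+ib)\le e^{px}-P(x)/p\le-\frac12e^{px}$. This proves the distance bound.

For any atom $a$,

$$\Phi(a+z)=e^{pa}(e^{pz}-1)-\int\big[h(a+z-t)-h(a-t)\big]d\mu(t). \tag{3.6}$$

The bracket is $O((1+|t-a|)^{-2})$, uniformly for $z$ in a compact set avoiding the lines $\operatorname{Im}z\in\pi\mathbb Z\setminus\{0\}$. By (3.2) and Lemma 3.1.2(3), $|\Phi(x+ib)|\le Cn(x)$ on $I$. This bounds $\theta$. Finally, $cn(x)\le|\Phi(x+ib)|\le e^{px}+C$ everywhere, and Lemma 3.1.2(4) gives the bound on the logarithm. □

**Theorem 3.2.2** (Exact Zero Count)**.** Counted with multiplicity, $\Phi$ has exactly $2K+1$ zeros in $\Omega$. They can be listed as

$$a_1\le q_1\le a_2\le\dots\le q_{K-1}\le a_K\qquad\text{and}\qquad\zeta_1,\zeta_2,$$

where $\zeta_1,\zeta_2$ are either complex conjugates or real with no atom strictly between them.

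*Proof.* In $\overline\Omega$ we have $\Phi(z)\sim e^{pz}$ as $\operatorname{Re}z\to+\infty$, and $\Phi(z)\sim1/(2z)$ as $\operatorname{Re}z\to-\infty$. For large $T$, follow the boundary of the rectangle $\Omega\cap\{|\operatorname{Re}z|<T\}$ from $T$ to $-T$ through the upper half plane. By Lemma 3.2.1, the argument of $\Phi$ goes from $0$ to $\pi$. By symmetry the winding number around the whole rectangle is one. There are $2K$ poles, hence $2K+1$ zeros.

Let $Q(z)=\prod_j(z-a_j)$. For small $\varepsilon>0$, the function $\Phi+\varepsilon QQ'$ also has $2K+1$ zeros in the rectangle. It vanishes with positive derivative at every atom, is negative at $-T$, and is positive at $T$. So it has an odd number of zeros in each gap between atoms, and an even number in each of the two outer intervals. Remove the atoms and one zero from each gap. The two remaining zeros are conjugate or lie in the same interval. Now let $\varepsilon\to0$. □

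## 3.3 A Sum Rule for the Density of Levels

Let $\Gamma(x)=\pi^{-1/2}e^{-x^2}$, and define the smoothed density of atoms

$$\rho(x)=\sum_j\Gamma(x-a_j),\qquad\int\rho=K.$$

Let $\xi=\operatorname{Re}\zeta_1$, and let $\omega$ be the indicator function of $(-\infty,a_1]\cup\bigcup_j[q_j,a_{j+1}]$.

**Lemma 3.3.1** (Sum Rule)**.** For $x<x'$ in $[a_1-1,a_K+1]$,

$$\pi^2\big(\rho(x')-\rho(x)\big)=\int_x^{x'}\big[2\cdot\mathbf 1_{t<\xi}-\omega(t)-\theta(t)\big]dt+O(\ell). \tag{3.7}$$

*Proof.* Let $\gamma=\Gamma*(\frac12\operatorname{sech}^2)*(\frac12\operatorname{sech}^2)$. This function is even and entire. It has integral one on every horizontal line, and $|\gamma(z)|\le Ce^{-|\operatorname{Re}z|}$ on $\overline\Omega$. The Fourier transform of $\frac12\operatorname{sech}^2$ is $\frac{\pi k/2}{\sinh(\pi k/2)}$, so

$$2\gamma(x)-\gamma(x+i\pi)-\gamma(x-i\pi)=\pi^2\Gamma''(x). \tag{3.8}$$

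For real $y$, let $w_y(z)=\int_y^\infty\gamma(z-t)\,dt$. Integrate $w_y\Phi'/\Phi$ around the rectangle above, starting at $-T$. Integrating by parts and letting $T\to\infty$ gives

$$\sum_{\text{zeros}}w_y-\sum_{\text{poles}}w_y=\frac1\pi\operatorname{Im}\int\gamma(t+ib-y)\log\Phi(t+ib)\,dt.$$

By (3.8), $2\sum_jw_y(a_j)-\sum_{\text{poles}}w_y=-\pi^2\rho'(y)$. Also $\sum_jw_y(a_j)-\sum_jw_y(q_j)=\gamma*\omega(y)$. Theorem 3.2.2 therefore yields the exact identity

$$\pi^2\rho'(y)=w_y(\zeta_1)+w_y(\zeta_2)-\gamma*\omega(y)-\frac1\pi\operatorname{Im}\int\gamma(t+ib-y)\log\Phi(t+ib)\,dt.$$

Integrate over $y\in[x,x']$. On $\overline\Omega$ we have

$$w_y(z)=\mathbf 1_{y<\operatorname{Re}z}+O(e^{-|y-\operatorname{Re}z|}),\qquad \int_x^{x'}\gamma(z-y)\,dy=w_x(z)-w_{x'}(z).$$

By (3.3), replacing these functions by indicators costs $O(\ell)$. Replacing $\operatorname{Re}\zeta_2$ by $\xi$ costs $O(1)$, because no atom lies between them and gaps are bounded. □

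**Corollary 3.3.1.1.** We have $\rho(a_1),\rho(a_K)=O(\ell)$ and $K=\int_I\rho+O(\ell)$. Moreover $\rho\le CL$ on $\mathbb R$, and

$$\rho(x)\ge c\min(x-a_1,\,a_K-x)-C\ell\qquad(x\in I).$$

*Proof.* For $t\ge0$, $\rho(a_1-t)\le e^{-t^2}\rho(a_1)$. Take $t=1$ and apply (3.7) to get $\rho(a_1)=O(\ell)$. The same argument works at $a_K$. The formula for $K$ and the upper bound follow.

On $I$, the integrand in (3.7) is at least $c$ to the left of $\xi$ and at most $-c$ to its right. For the lower bound, integrate from $a_1$ if $x\le\xi$, and from $a_K$ otherwise. □

# Chapter 4. Counting the Levels

It remains to identify the averages of $\theta$ and $\omega$ in (3.7). Consider any sequence of stable measures with $p\to0$. A *bulk sequence* is a choice of atoms $a$ at distance at least $\varepsilon L$ from the ends of $I$, for a fixed $\varepsilon>0$. Put $r=\rho(a)$. By Corollary 3.3.1.1, $r$ is of order $L$, so $r/\ell\to\infty$. Bounds in the next two lemmas may depend on $\varepsilon$.

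## 4.1 The Bulk of a Stable Measure

**Lemma 4.1.1** (Bulk Limit)**.** Along a bulk sequence:

1. The measures $\nu=r^{-1}\sum_j\delta_{a_j-a}$ have uniformly bounded mass on unit intervals and converge vaguely to Lebesgue measure.
2. The measures $\mu(a+\cdot)/n(a)$ converge vaguely to Lebesgue measure.
3. $\theta(a+t)\to\frac12$ locally uniformly in $t$.

*Proof.* The functions $\nu*\Gamma=\rho(a+\cdot)/r$ are uniformly bounded, and they tend to $1$ pointwise by (3.7). Convolution with $\Gamma$ is injective on tempered distributions, which proves part 1.

By Lemma 3.1.2(1), the measures in part 2 have subsequential limits $\mu_\infty$, each with bounded mass on unit intervals. By (3.6) and Lemma 3.1.2(2),

$$\frac{\Phi(a+z)}{n(a)}\to\Phi_\infty(z)=z-\int\big[h(z-t)-h(-t)\big]d\mu_\infty(t),$$

locally uniformly off the lines $\operatorname{Im}z\in\pi\mathbb Z\setminus\{0\}$. The atoms become dense by part 1, so $\Phi_\infty=0$ on $\mathbb R$. Thus $h'*(\mu_\infty-dt)=0$. The Fourier transform of $h'$ is $\pi|k|/(e^{\pi|k|}-1)$, which never vanishes. Wiener's Tauberian theorem, applied to the bounded function $\Gamma*(\mu_\infty-dt)$, gives $\mu_\infty=dt$.

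Finally, $h$ has residue $\frac12$ at $i\pi$ and limits $0$ and $1$ at $\mp\infty$. So $\int[h(u+iy)-h(u)]\,du=iy-i\pi$ for $\pi<y<2\pi$. Hence $\Phi_\infty=i\pi$ throughout $\pi<\operatorname{Im}z<2\pi$, which proves part 3. □

## 4.2 The Bulk of a Ground State

**Lemma 4.2.1** (Midpoints)**.** Let $a=a_j$ be a bulk sequence of atoms of ground states, with $|a-\xi|\ge\varepsilon L$. Then

$$r(a_{j+1}-a_j)\to1\qquad\text{and}\qquad r(q_j-a_j)\to\tfrac12.$$

*Proof.* For any function $G$, write $G_\pm(z)=G(z\pm i\pi)$. Interlacing gives

$$f(z):=\frac{\prod_m(z-q_m)}{Q(z)}=\sum_m\frac{\alpha_m}{z-a_m},\qquad\alpha_m\ge0,\quad\sum_m\alpha_m=1.$$

By Theorem 3.2.2,

$$\Phi=f\,g\,\frac{Q^2}{Q_+Q_-}, \tag{4.1}$$

where $g$ is holomorphic on $\overline\Omega$ and vanishes only at $\zeta_1,\zeta_2$. The distance from $a$ to these two points tends to infinity.

**The factors $f$ and $g$ vary slowly.** At $a+t\pm ib$, both $\log|\Phi|$ and $\log|f|$ are $O(\ell+|t|)$. For $\Phi$ this is (3.3). For $f$ it follows from $b/((L+|t|)^2+b^2)\le|f|\le1/b$. At the same points,

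$$\frac1r\log\Big|\frac{Q_+Q_-}{Q^2}\Big|=\int\log\Big|1+\frac{\pi^2}{(t-u+ib)^2}\Big|\,d\nu(u).$$

By Lemma 4.1.1(1), this is uniformly bounded and tends to the corresponding Lebesgue integral. That integral is zero, because $\log(1+\pi^2/z^2)$ is holomorphic and $O(z^{-2})$ for $\operatorname{Im}z\ge b$.

So $r^{-1}\log|g(a+t\pm ib)|$ is $O(1+|t|)$ and tends to zero pointwise. For each measure, $\log|g|$ grows at most linearly at the ends of $\Omega$, so the Poisson-Jensen formula for the strip applies. Its Poisson kernel and Green's function decay exponentially. Hence $\log|g(a+z)|=o(r)$, and therefore $(g'/g)(a+z)=o(r)$, locally uniformly in $\Omega$. The partial fraction expansion of $f$ gives $|f'/f|\le1/|\operatorname{Im}z|$.

**The atoms form a lattice.** Let $H=\operatorname{Re}\int(i-u)^{-1}d\nu(u)$, a real number depending on the measure. By Lemma 4.1.1(1),

$$\frac1r\frac{Q'}Q(a+z)=H\mp i\pi+o(1)\qquad\text{locally uniformly for }\pm\operatorname{Im}z>0. \tag{4.2}$$

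Define

$$A^\pm(z)=Q(z)\Phi_\pm(z)=\frac{f_\pm(z)\,g_\pm(z)\,Q_\pm(z)^2}{Q(z\pm2\pi i)}.$$

On the unit disc about $a$, these functions are eventually holomorphic and zero-free, with logarithmic derivatives $r(H\mp i\pi+o(1))$. Since $\coth$ has period $i\pi$, we have $A^+-A^-=Q\Delta$, where

$$\Delta(z)=2ie^{pz}\sin p\pi-i\pi\int\frac{d\mu(t)}{(z-t)^2+\pi^2}.$$

By Lemmas 4.1.1(2) and 3.1.2(2), $\Delta/n(a)\to i\pi$ uniformly on that disc. Also $A^+(a)=A^-(a)$, since $Q(a)=0$. It follows that, locally uniformly for $z\in\mathbb C$,

$$Q(a+z/r)=-\frac{2A^+(a)}{\pi n(a)}\,e^{Hz}\big(\sin\pi z+o(1)\big).$$

By Hurwitz's theorem, $r(a_{j+m}-a)\to m$ for every integer $m$. By (4.2), $(Q_+Q_-)(a+z/r)$ is a constant times $e^{2Hz}(1+o(1))$. So $H$ cancels in (4.1), and for some nonzero number $D$ depending on the measure,

$$(\Phi/f)(a+z/r)=D\big(\sin^2\pi z+o(1)\big). \tag{4.3}$$

**The zero $q_j$ is a midpoint.** Normalize $\psi(z)=f(a+z/r)/|f(a+i/r)|$. It has the Nevanlinna representation

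$$\psi(z)=\alpha+\int\frac{1+tz}{z-t}\,d\varsigma(t),\qquad \alpha\in\mathbb R,\quad\alpha^2+\varsigma(\mathbb R)^2=1,$$

with $\varsigma\ge0$ carried by the rescaled atoms. Along a subsequence, $\alpha$ converges and $\varsigma$ converges to a measure on $\mathbb Z\cup\{\infty\}$. Then $\psi\to\psi_\infty$ locally uniformly off $\mathbb Z$, where

$$|\psi_\infty(i)|=1,\qquad|\psi_\infty(z)|\le1+|z|+\frac{1+|z|^2}{\operatorname{dist}(z,\mathbb Z)}.$$

The residues $R_m$ of $\psi_\infty$ at the integers are nonnegative and satisfy $\sum_mR_m/(1+m^2)\le1$.

By (4.3) and the maximum principle, constant multiples of $\Phi(a+z/r)$ converge locally uniformly on $\mathbb C$ to $\psi_\infty(z)\sin^2\pi z$. In a ground state, $\Phi$ has integral zero between any two atoms. Therefore

$$U(z)=\int_0^z\psi_\infty(w)\sin^2\pi w\,dw$$

vanishes at every integer, and so does $U'$. Since $|U(z)|\le C(1+|z|)^3e^{2\pi|\operatorname{Im}z|}$, the entire function $M=U/\sin^2\pi z$ is a polynomial. Differentiating gives

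$$\psi_\infty=M'+2\pi M\cot\pi z.$$

Thus $R_m=2M(m)$, and the conditions on the residues force $M$ to be constant. So every subsequential limit is a nonzero multiple of $\cot\pi z$. Hence $f$ has a real zero at $a+(\frac12+o(1))/r$, and this zero must be $q_j$. □

**Theorem 4.2.2** (Number of Atoms)**.** As $p\to0$, every stable measure satisfies

$$\Big(\frac12-o(1)\Big)\frac{L^2}{4\pi^2}\le K\le\Big(\frac32+o(1)\Big)\frac{L^2}{4\pi^2}.$$

For ground states, $K=(1+o(1))L^2/(4\pi^2)$, and $K^{-1}\sum_j\delta_{(a_j-a_1)/L}$ converges weakly to the law with density $4\min(s,1-s)$ on $[0,1]$.

*Proof.* It suffices to argue along subsequences. Assume that $(\xi-a_1)/L\to s_*\in[-\infty,\infty]$, and that $\omega(a_1+Ls)$ converges weak-$*$ to a function $\bar\omega$ with values in $[0,1]$. Since gaps are bounded, Lemma 4.1.1(3) gives $\theta(a_1+Ls)\to\frac12$ for $0<s<1$.

By (3.7) and Corollary 3.3.1.1, $\pi^2\rho(a_1+Ls)/L$ converges uniformly on $[0,1]$ to a Lipschitz function $\Theta$ with

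$$\Theta(0)=\Theta(1)=0,\qquad\Theta'=2\cdot\mathbf 1_{s<s_*}-\bar\omega-\frac12,\qquad\frac{\pi^2K}{L^2}\to\int_0^1\Theta.$$

The slope lies in $[\frac12,\frac32]$ before $s_*$ and in $[-\frac32,-\frac12]$ after it. So $\Theta$ lies between $\frac12\min(s,1-s)$ and $\frac32\min(s,1-s)$, which gives the first claim.

For ground states, Lemma 4.2.1 applies to every admissible choice of atoms. Hence $(a_{j+1}-q_j)/(a_{j+1}-a_j)\to\frac12$ uniformly over atoms at distance at least $\varepsilon L$ from $a_1$, $a_K$ and $\xi$. Therefore $\bar\omega=\frac12$ almost everywhere, and $\Theta=\min(s,1-s)$. The limit law follows because $\rho$ smooths the counting measure on a scale $1=o(L)$. □

## 4.3 Minimizers in Finite Width

Recall that the effective rank of $X$ is $\exp(-\sum_is_i\log s_i)$, where $s_i=\sigma_i/\sum_j\sigma_j$.

**Theorem 4.3.1** (Counting Law)**.** Let $N=\infty$ and

$$\kappa(p)=\left(\frac{\log(1/p)}{2\pi p}\right)^2.$$

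For every $\varepsilon>0$ there is $p_0>0$, and for every $0<p<p_0$ there is $d_0$, such that the following hold for all $d\ge d_0$ and $\beta>0$.

1. $F_\beta$ has global minimizers on $\mathfrak M_d$, and each satisfies $|k(X)/\kappa(p)-1|<\varepsilon$. For every $s\in[0,1]$, the fraction of its levels below $\sigma_d^{1-s}\sigma_1^s$ is within $\varepsilon$ of $\int_0^s4\min(t,1-t)\,dt$.

2. Every local minimizer satisfies
$$\frac12-\varepsilon<\frac{k(X)}{\kappa(p)}<3+\varepsilon,\qquad\left|\frac{p\log(\sigma_1/\sigma_d)}{\log(1/p)}-1\right|<\varepsilon,$$
and its effective rank lies between $cpd$ and $Cpd$.

*Proof.* **Existence.** For $u=x_i-x_j\ge0$, the corresponding term of $S_\infty$ is $x_i+\frac12\log\frac{1-e^{-2u}}{2u}$, and the logarithm is nonpositive. Hence

$$\beta F_\beta\ge\frac\beta pe^{px_1}-\binom d2x_1+\frac12\log\frac{2\Lambda}{1-e^{-2\Lambda}}.$$

So $F_\beta$ is coercive in $x$, and a global minimizer exists.

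**Local minimizers.** Fix a small $p$ and take any sequence of local minimizers with $d\to\infty$. It suffices to prove the bounds along a subsequence. As in Theorem 2.2.3, we may assume $\mu_d\to\mu$ and $\Phi_d\to\Phi$. We have

$$\Phi_d(x_i)=0,\qquad\partial_{x_i}^2F_\beta=\Phi_d'(x_i)+h'(0)/d\ge0.$$

So $\mu$ is stable. Each of its atoms is a limit of points $x_i$. Theorem 3.2.2 and Hurwitz's theorem then give $K\le k(X)\le2K+1$ for large $d$. Theorem 4.2.2 and Lemma 3.1.2(4) give the bounds on $k(X)$.

Next, $\liminf_d\Lambda\ge L$, while (2.3) and (3.1) give $e^{p\Lambda}\le2\sqrt{\Lambda^2+3}$. Together these prove the estimate for $\log(\sigma_1/\sigma_d)=\Lambda$.

The effective rank divided by $d$ tends to

$$Z\exp\Big(\frac1Z\int(a_K-t)e^{t-a_K}d\mu\Big),\qquad Z=\int e^{t-a_K}d\mu.$$

Both integrals are nonnegative and at most $Cp$ by Lemma 3.1.2(1). Lemma 3.1.2(3), applied with $a'=a_K$ and $1\le a'-a\le C$, gives $Z\ge cp$. This proves part 2.

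**Global minimizers.** As a function of $x_i$ alone, $F_\beta$ has derivative $\Phi_d+O(1/d)$. So every limit point of the $x_i$ minimizes a primitive $\Psi$ of $\Phi$, and $\mu$ is a ground state.

Each of its $K-1$ gaps contains a local maximum of $\Psi$ with value above $\min\Psi$. This is a zero of $\Phi$ that the $x_i$ do not approach. Only $K+2$ zeros remain, so

$$K\le k(X)\le K+2$$

for large $d$. Part 1 now follows from Theorem 4.2.2, Lemma 3.1.2(4) and the estimate for $\Lambda$. □

# Chapter 5. Conclusion and Discussion

Isotropy is the one-level case of a more general behavior. For every $p>2/N$, an equilibrium is a sum of scaled partial isometries whose number is bounded independently of the width. At infinite depth and small $p$, wide minimizers have effective rank of order $pd$. Their logarithmic spectrum has length $L\sim p^{-1}\log(1/p)$. In a global minimizer, the density of levels rises from each end with slope $1/\pi^2$, which gives $L^2/(4\pi^2)$ levels in total. The $\pi$ in this slope is the distance from the real axis to the nearest pole of $h$.

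## 5.1 Open Problems

**Joint limits.** Our width $d_0(p)$ comes from compactness. We do not know how large the width must be before the counting law takes effect.

**Metastable states.** Theorem 4.2.2 allows a stable measure to have between one half and three halves as many atoms as a ground state. We have not shown that either extreme occurs.

**Weight decay.** At $p=2/N$ with $N\ge6$, Remark 2.2.4 rules out minimizers of full rank. Counting levels in this case requires extending the analysis to singular matrices.
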